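# Deep Autoencoders for Nonlinear Factor Models: A Short Proof of the Recovery Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shen and Xiu (2024) bound the error with which a deep autoencoder recovers the common components of a nonlinear factor model. Their proof rests on a uniform approximation theorem for ReLU networks. This paper gives a short, self-contained proof that needs no such theorem. Because the error is measured in sample, the decoder used for comparison has to be accurate at only $T$ points, and it can be chosen after the data are seen. At these points, repeated use of a two-neuron identity rounds the input and evaluates a local Taylor polynomial exactly. A union bound then completes the proof. The argument yields the theorem under its original assumptions, with smaller logarithmic factors, and also covers decoders of constant depth.

**Key words:** Autoencoders, Latent Factors, ReLU Networks, Nonparametrics, Oracle Inequality

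## 1 Introduction

An autoencoder (AE) passes each observation through a narrow layer and is trained to rebuild the observation from the resulting code. With linear activations it performs principal component analysis (Baldi and Hornik, 1989), which makes its deep version a natural estimator for nonlinear factor models. The main theorem of Shen and Xiu (2024), their Theorem 1, justifies this use. It concerns an $N\times T$ panel driven by $K$ factors through loading functions of smoothness $\beta$. Up to a factor $\log^4T$, an AE with $K_1$ bottleneck neurons recovers the common components with mean squared error $T^{-2\beta/(2\beta+K)}+K_1/N$, plus the error with which the best encoder reproduces the factors.

The demanding step is to construct a good decoder. A network of width $w$ must resolve about $w^2$ cells of the factor space, with weights of polynomial size. Shen and Xiu obtain one by reworking the uniform approximation theorem of Kohler and Langer (2021) so as to bound its weights; see Proposition A1 of their online appendix. We ask how much of this construction the theorem requires.

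We simplify the proof in two ways. First, we approximate at only $T$ points. A translated grid misses all of them by a polynomial margin, so the network never has to handle an input near a cell boundary. Second, we make every operation exact. With $\sigma(x)=\max(x,0)$,

$$u\,\mathbf 1\{\xi>0\}=\sigma(R\xi+u)-\sigma(R\xi)\qquad\text{whenever } R>0 \text{ and } |u|\le R|\xi|. \tag{1}$$

This identity reads the digits of the input, looks up the Taylor coefficients, and multiplies them by the digits. There is no approximate multiplication, and hence no error to follow through the layers.

Our argument draws on the literature on ReLU approximation. Building networks from local Taylor polynomials goes back to Yarotsky (2017). Reaching $w^2$ cells through a coarse and a fine grid is the idea of Kohler and Langer (2021), who also use ReLUs to multiply by indicators. Liang and Srikant (2017) evaluate polynomials through exact products with binary digits, in networks that also contain step units. Bauer and Kohler (2019) shift a grid so that little probability mass lies near its boundaries. Lu et al. (2021), Nagler and Langer (2026), and Nagler (2026) prove uniform bounds for flexible width and depth, including constant depth. The last of these is sharp and simplifies the standard components, but still uses bit extraction, approximate products, and median smoothing. Our contribution is to combine the earlier devices so that none of these three is needed.

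The probabilistic half of the proof is standard, and we claim no novelty for it. It combines the basic inequality for least squares (van de Geer, 2000) with rounding of network weights (Schmidt-Hieber, 2020). The insight that one should count the $TK_1$ entries of the codes, and not the weights of the encoder, belongs to Shen and Xiu (2024).

Section 2 describes the model and the estimator. Section 3 states the theorem and the two propositions behind it, and Section 4 concludes. Complete proofs are in the appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and let $\iota$ be a vector of ones. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_\infty$ is the largest absolute entry. For matrices, $\langle A,D\rangle=\sum_{i,t}A_{it}D_{it}$ and $\|A\|_F^2=\langle A,A\rangle$. The order of a multi-index $\alpha$ is $|\alpha|$. The sub-Gaussian norm is $\|Y\|_{\psi_2}=\inf\{c>0:\mathrm E\exp(Y^2/c^2)\le2\}$. The letter $C$ denotes a constant that may change from line to line. It depends only on $K$, $\beta$, $B$, and the other constants in the hypotheses, and never on $N$, $T$, $K_1$, or the depths and widths. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

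## 2 Model Setup

The setting is that of Shen and Xiu (2024).

### 2.1 Nonlinear Factor Model

The observations are

$$X_{it}=X^\star_{it}+U_{it},\qquad X_{it}^\star=\varphi_i^\star(F_t^\star),\qquad i\in[N],\ t\in[T],$$

with unobserved factors $F_t^\star\in\mathbb R^K$. We collect these quantities in matrices $X$, $X^\star$, $U$, and $F^\star$, and write $X_t$ for the $t$th column of $X$.

**Assumption 1** (Boundedness). *Almost surely, every $F_t^\star$ lies in $[-B,B]^K$. Given $F^\star$, the vector $\operatorname{vec}(U)$ is distributed as $\Sigma^{1/2}\operatorname{vec}(Z)$. Here $\Sigma$ is positive semi-definite with $\|\Sigma\|\lesssim1$, and the entries of $Z\in\mathbb R^{N\times T}$ are independent and centered, with $\|Z_{it}\|_{\psi_2}\le\sigma_z^2$.*

Centering of the noise is implicit in the original statement. It is necessary, since a constant added to $U$ cannot be distinguished from a constant added to $X^\star$.

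**Assumption 2** (Smoothness). *For a positive integer $\beta$ and an open set $\Omega\supset[-B,B]^K$, every $\varphi_i^\star$ belongs to the Hölder ball $\mathcal H^\beta(\Omega,B)$ of functions $f$ with*

$$\max_{|\alpha|\le\beta-1}\sup_{x\in\Omega}|\partial^\alpha f(x)|+\max_{|\alpha|=\beta-1}\sup_{x\ne x'\in\Omega}\frac{|\partial^\alpha f(x)-\partial^\alpha f(x')|}{\|x-x'\|}\le B.$$

On the cube, such an $f$ is bounded by $B$ and is $\sqrt KB$-Lipschitz. Its Taylor polynomial of degree $\beta-1$ about $x'$ differs from $f(x)$ by at most $C\|x-x'\|^\beta$.

### 2.2 Autoencoders and Their Architecture

Let $\sigma_v(y)=\sigma(y-v)$, applied coordinatewise. The class $\mathcal F_m^n(d,w,\Gamma,B)$ consists of the maps $f:\mathbb R^m\to[-B,B]^n$ of the form

$$f(x)=W_d\,\sigma_{v_d}W_{d-1}\cdots W_1\,\sigma_{v_1}W_0\,x, \tag{2}$$

where each of the $d$ hidden layers has at most $w$ neurons, and all entries of the $W_l$ and $v_l$ lie in $[-\Gamma,\Gamma]$. We call all these entries weights. From here on, $\Gamma=T^{5\beta+5}$.

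A disjoint output AE has one encoder and a separate decoder for each series:

$$\mathcal F_{AE}^{K_1}=\Big\{(\varphi_1,\dots,\varphi_N)\circ\rho:\ \rho\in\mathcal F_N^{K_1}(d_1,w_1,\Gamma,B),\ \varphi_i\in\mathcal F_{K_1}^1(d_2,w_2,\Gamma,B)\Big\}.$$

The estimator is $\widehat X_{it}=\widehat\varphi_i(\widehat\rho(X_t))$, where $(\widehat\varphi_1,\dots,\widehat\varphi_N)\circ\widehat\rho$ is any minimizer over $\mathcal F^{K_1}_{AE}$ of

$$\sum_{t=1}^T\sum_{i=1}^N\big(\varphi_i(\rho(X_t))-X_{it}\big)^2. \tag{3}$$

## 3 Main Theoretical Results

### 3.1 Recovery of the Common Components

Denote the approximation error of the encoder by

$$\mathcal E=\frac1T\inf_{\rho\in\mathcal F_N^K(d_1,w_1,\Gamma,B)}\ \sum_{t=1}^T\|\rho(X_t)-F_t^\star\|^2.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $K\le K_1\le w_2$, $w_2\asymp T^{\frac{K}{2(2\beta+K)}}$, and $d_2\ge3\beta+2$. For every $N$ and every $T$ above a constant, with probability at least $1-4e^{-T}$,*

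$$\frac{1}{NT}\|\widehat X-X^\star\|_F^2\lesssim \Big(d_2^2\,T^{-\frac{2\beta}{2\beta+K}}+d_2\,\frac{K_1}{N}\Big)\log T+\mathcal E. \tag{4}$$

If $d_2\asymp\log T$, the condition on the depth holds for large $T$. The three terms in (4) then carry the factors $\log^3T$, $\log^2T$, and $1$. Bounding each factor by $\log^4T$ gives the original result.

**Corollary 1** (Shen and Xiu, 2024, Theorem 1). *Let Assumptions 1 and 2 hold, and let $K\le K_1\le\min(w_1,w_2)$, $w_2\asymp T^{\frac{K}{2(2\beta+K)}}$, and $d_2\asymp\log T$. For large $T$, with probability at least $1-4e^{-T}$,*

$$\frac{1}{NT}\sum_{t=1}^T\sum_{i=1}^N\big(\widehat X_{it}-X_{it}^\star\big)^2\lesssim\Big(T^{-\frac{2\beta}{2\beta+K}}+\frac{K_1}{N}+\mathcal E\Big)\log^4T.$$

The constants in the conditions on $w_2$ and $d_2$ are arbitrary, $K_1$ may diverge, and the encoder may be of any size. No relation between $N$ and $T$ is required. At the constant depth $d_2=3\beta+2$, only one logarithm remains in (4).

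The theorem follows by comparing the estimator with one well-chosen AE. The next two subsections supply the decoders of that AE and a bound on the noise.

### 3.2 Approximation at the Sample Points

**Proposition 1.** *There is a constant $C_0=C_0(K,\beta,B)$ with the following property. For any $f\in\mathcal H^\beta(\Omega,B)$, any points $z_1,\dots,z_T\in[-B,B]^K$, and any integers $M\ge2$ and $d\ge3\beta+2$, some network*

$$\varphi\in\mathcal F_K^1\big(d,\ C_0M^K,\ C_0TM^{2\beta+K},\ B\big)$$

*satisfies $\max_{t\in[T]}|\varphi(z_t)-f(z_t)|\le C_0M^{-2\beta}$.*

The points need not be separated or distinct, and their number affects only the size of the weights. The network writes its rescaled input in base $M$. The first two digits select a Taylor polynomial, which is evaluated at the number formed by the first $2\beta$ digits. Table 1 shows which parts of the existing constructions this replaces.

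| Task | Kohler and Langer (2021) | Nagler (2026) | This paper |
|---|---|---|---|
| Retrieve coefficients | Indicator and test networks on two grids | Piecewise linear interpolation and bit extraction | Identity (1) |
| Multiply | Approximate product networks | Approximate product networks | Identity (1) |
| Handle cell boundaries | Partition of unity, boundary detector, $2^K$ shifted copies | Median of shifted copies | Avoided by one translation |

**Table 1:** Ingredients of the Decoder Construction

*Note:* Shen and Xiu (2024) adapt the construction of Kohler and Langer. Both earlier constructions are accurate on the whole cube, which is more than Proposition 1 gives and more than Theorem 1 needs.

### 3.3 Control of the Noise

Let $\mathcal A$ be the set of all panels that the decoders can produce from arbitrary codes:

$$\mathcal A=\Big\{\big(\varphi_i(z_t)\big)_{i\in[N],\,t\in[T]}:\ \varphi_i\in\mathcal F^1_{K_1}(d_2,w_2,\Gamma,B),\ z_t\in[-B,B]^{K_1}\Big\}.$$

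This set is not random, and it contains the fitted panel of every AE in $\mathcal F_{AE}^{K_1}$.

**Proposition 2.** *Let Assumption 1 hold, with $T\ge2$, $\Gamma\ge B$, and $K_1\le w_2\le T$. Put $H=(Nd_2w_2^2+TK_1)\,d_2\log T$. With probability at least $1-4e^{-T}$,*

$$|\langle U,A-X^\star\rangle|\le\tfrac14\|A-X^\star\|_F^2+CH\qquad\text{for all }A\in\mathcal A. \tag{5}$$

Since (5) holds on all of $\mathcal A$ at once, the comparison AE may depend on the data. Its encoder already does so, through the infimum in $\mathcal E$. Letting its decoders depend on the data costs nothing further, and this is why Proposition 1 suffices.

## 4 Conclusion

The recovery theorem for deep AEs follows from Taylor's theorem, a translated grid, identity (1), and a union bound. The simplification uses the fact that the loss is evaluated in sample. Proposition 1 gives no accuracy between the sample points, and we have not revisited the further results of Shen and Xiu (2024) on sparse encoders, prediction, and factor recovery.

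## Appendix A Mathematical Proofs

Apart from Taylor's theorem, we quote one textbook fact (Vershynin, 2018, Proposition 2.5.2). There is an absolute constant $c$ such that every centered sub-Gaussian variable $Y$ satisfies

$$\mathrm E\,e^{\lambda Y}\le\exp\big(c\lambda^2\|Y\|_{\psi_2}^2\big)\qquad\text{for all }\lambda\in\mathbb R. \tag{6}$$

### A.1 Proof of Theorem 1

Let $M$ be the largest integer with $C_0M^K\le w_2$. Then $M\asymp T^{\frac1{2(2\beta+K)}}$, so $C_0TM^{2\beta+K}\lesssim T^{3/2}$. For $T$ above a constant, we therefore have $M\ge2$ and $C_0TM^{2\beta+K}\le\Gamma$, and the conditions of Proposition 2 hold. Fix a realization of the data for which (5) holds and all $F_t^\star$ lie in the cube.

Take any $\rho\in\mathcal F_N^K(d_1,w_1,\Gamma,B)$. Apply Proposition 1 with depth $d_2$ to each $\varphi_i^\star$ at the points $z_t=\rho(X_t)$, and call the resulting network $\varphi_i$. The panel $\widetilde X_{it}=\varphi_i(\rho(X_t))$ satisfies

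$$|\widetilde X_{it}-X_{it}^\star|\le C_0M^{-2\beta}+\sqrt KB\,\|\rho(X_t)-F_t^\star\|. \tag{7}$$

Give $\rho$ an additional $K_1-K$ outputs equal to zero, and let the decoders ignore them. This shows that $\widetilde X$ is the fitted panel of an AE in $\mathcal F^{K_1}_{AE}$.

Since the estimator minimizes (3), we have $\|\widehat X-X\|_F^2\le\|\widetilde X-X\|_F^2$. Substituting $X=X^\star+U$ gives

$$\|\widehat X-X^\star\|_F^2-2\langle U,\widehat X-X^\star\rangle\le\|\widetilde X-X^\star\|_F^2-2\langle U,\widetilde X-X^\star\rangle.$$

Both panels belong to $\mathcal A$, so (5) applies to both sides and yields

$$\|\widehat X-X^\star\|_F^2\le3\|\widetilde X-X^\star\|_F^2+CH.$$

Insert (7), divide by $NT$, and take the infimum over $\rho$:

$$\frac1{NT}\|\widehat X-X^\star\|_F^2\lesssim M^{-4\beta}+\mathcal E+\Big(\frac{d_2w_2^2}{T}+\frac{K_1}N\Big)d_2\log T.$$

Both $M^{-4\beta}$ and $w_2^2/T$ are of order $T^{-\frac{2\beta}{2\beta+K}}$, which proves (4). ∎

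### A.2 Proof of Proposition 1

Put $r=2\beta$, $\epsilon=M^{-r}$, and $\delta=\epsilon/(2KT)$. Rescale the cube to $[0,1]^K$ by $x=(z+B\iota)/(2B)$, and write $h(x)=f(z)$. Choose a constant $b\ge1$ that bounds $|\partial^\alpha h|$ on $[0,1]^K$ for all $|\alpha|<\beta$. In Steps 1 and 2, $z$ ranges over $z_1,\dots,z_T$ only.

**Step 1: The quantity to be computed.** The $T$ points $(1-\epsilon)x$ have $KT$ coordinates in all. On the circle $\mathbb R/\epsilon\mathbb Z$, these coordinates leave a gap of length at least $\epsilon/(KT)=2\delta$. Choose $s\in[0,\epsilon)$ so that adding $s$ moves the midpoint of this gap to $0$. Set $y=(1-\epsilon)x+s\iota$, an affine function of $z$. Then

$$y\in[0,1)^K,\qquad\|y-x\|_\infty\le\epsilon,\qquad\operatorname{dist}(y_k,\epsilon\mathbb Z)\ge\delta\quad\text{for }k\in[K]. \tag{8}$$

Let $y^{(l)}$ be $y$ with each coordinate rounded down to a multiple of $M^{-l}$, so that $y^{(0)}=0$. Define

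$$P=\sum_{|\alpha|<\beta}c_\alpha\Delta^\alpha,\qquad c_\alpha=\frac{\partial^\alpha h(y^{(2)})}{\alpha!},\qquad\Delta=y^{(r)}-y^{(2)}.$$

We have $\|\Delta\|_\infty\le M^{-2}$ and $\|y^{(r)}-x\|_\infty\le2\epsilon$. Taylor's theorem and the Lipschitz property give

$$|P-f(z)|\le|P-h(y^{(r)})|+|h(y^{(r)})-h(x)|\le CM^{-2\beta}. \tag{9}$$

**Step 2: Exact computation of $P$.** Let $R=b/\delta$, and call the pair of neurons

$$g(u,\xi)=\sigma(R\xi+u)-\sigma(R\xi)$$

a *gate*. If $|u|\le b$ and $|\xi|\ge\delta$, the two arguments of $\sigma$ are both nonnegative when $\xi>0$ and both nonpositive when $\xi<0$. Hence $g(u,\xi)=u\,\mathbf 1\{\xi>0\}$. In each gate below, $u$ and $\xi$ are affine functions of $z$ and of gates in earlier layers.

*(a) Digits.* For $k\in[K]$, $l\in[r]$, and $j\in[M-1]$, let

$$\xi_{klj}=y_k-y_k^{(l-1)}-jM^{-l}.$$

This is $y_k$ minus a multiple of $\epsilon$, so $|\xi_{klj}|\ge\delta$ by (8). The $l$th base-$M$ digit $e_{kl}$ of $y_k$ is the number of $j$ with $\xi_{klj}>0$. Thus

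$$e_{kl}=\sum_{j=1}^{M-1}g(1,\xi_{klj}),\qquad y_k^{(l)}=y_k^{(l-1)}+M^{-l}e_{kl}.$$

All digits are computed in $r$ layers, each with fewer than $KM$ gates.

*(b) Coefficients.* The integers $p=\sum_kM^{k-1}e_{k1}$ and $q=\sum_kM^{k-1}e_{k2}$ lie in $\{0,\dots,M^K-1\}$ and together determine $y^{(2)}$. Hence $c_\alpha=\theta_\alpha(p,q)$ for a fixed $M^K\times M^K$ table $\theta_\alpha$ with entries in $[-b,b]$. Equivalently,

$$c_\alpha=\sum_{n=0}^{M^K-1}\Big(\sum_{m=0}^{M^K-1}\theta_\alpha(m,n)\,\mathbf 1\{p=m\}\Big)\mathbf 1\{q=n\}.$$

Since $\delta\le\frac12$, for $|u|\le b$ we have

$$u\,\mathbf 1\{p=m\}=g\big(u,\,p-m+\tfrac12\big)-g\big(u,\,p-m-\tfrac12\big),$$

and likewise for $q$. One layer of $2M^K$ gates therefore gives all the indicators $\mathbf 1\{p=m\}$. The inner sums are linear in these indicators, so they need no neurons of their own. Their values $\theta_\alpha(p,n)$ lie in $[-b,b]$. A second layer, with $2M^K$ gates for each $\alpha$, multiplies them by $\mathbf 1\{q=n\}$ and gives $c_\alpha$.

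*(c) Products.* Because $\Delta_k=\sum_{l=3}^rM^{-l}e_{kl}$, any $u$ with $|u|\le b$ satisfies

$$u\,\Delta_k=\sum_{l=3}^r\sum_{j=1}^{M-1}M^{-l}g(u,\xi_{klj}).$$

Multiplication by $\Delta_k$ thus takes one layer of fewer than $rM$ gates, and the product again lies in $[-b,b]$. Starting from $u=c_\alpha$, at most $\beta-1$ such multiplications give $c_\alpha\Delta^\alpha$. We run them in parallel over $\alpha$ and add the results to obtain $P$. When $\beta=1$, this part is empty.

**Step 3: The network.** Step 2 uses $r+2+(\beta-1)=3\beta+1$ layers and at most $CM^K$ gates in total. One more layer produces the output

$$\varphi=\sigma(P+B)-\sigma(P-B)-\sigma(B),$$

which is $P$ truncated to $[-B,B]$. The output lies in $[-B,B]$ at every input in $\mathbb R^K$, whatever the earlier layers return there. Since $|f|\le B$, truncation preserves (9) at the points $z_t$.

In the form (2), a layer may read only the layer before it. We arrange this by placing $\sigma(z_k)$ and $\sigma(-z_k)$, whose difference is $z_k$, in the first layer, and by copying every neuron forward through $\sigma(a)=a$ for $a\ge0$. The width is then at most $CM^K$. Copying also extends the depth to any $d\ge3\beta+2$.

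Finally, the affine expressions for $P$ and for each $u$ and $\xi$ in Step 2 have coefficients and intercepts bounded by $CM^K$. Every weight is therefore at most $CRM^K\le CTM^{2\beta+K}$ in absolute value. ∎

### A.3 Proof of Proposition 2

**Step 1: Rounding.** Add idle neurons so that every hidden layer of every decoder has width $w_2$. As $K_1\le w_2$, a panel $A\in\mathcal A$ is then described by at most $3Nd_2w_2^2$ weights and $TK_1$ code entries, all in $[-\Gamma,\Gamma]$. Put $Q=3w_2\Gamma$ and $\eta=Q^{-(d_2+2)}/T$. Round each of these numbers toward zero to a multiple of $\eta$. Call the resulting panel $A'$, and let $\mathcal G$ be the set of all such panels. Each rounded number takes at most $3\Gamma/\eta$ values, and $\log(3\Gamma/\eta)\le Cd_2\log T$. Hence $\log|\mathcal G|\le CH$.

Fix one decoder and one code. Let $a_0$ be the code, $a_1,\dots,a_{d_2}$ the hidden layers, and $a_{d_2+1}$ the output. Mark their values after rounding with primes. We claim that

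$$\|a_l\|_\infty\le Q^{l+1},\qquad\|a_l-a_l'\|_\infty\le\eta Q^{l+1}.$$

This is clear for $l=0$. For the inductive step, use that $\sigma$ is 1-Lipschitz with $\sigma(0)=0$, and write $Wa-W'a'=(W-W')a+W'(a-a')$. Then

$$\|a_l\|_\infty\le w_2\Gamma Q^l+\Gamma\le Q^{l+1},\qquad\|a_l-a'_l\|_\infty\le w_2\eta Q^l+w_2\Gamma\eta Q^l+\eta\le\eta Q^{l+1}.$$

Taking $l=d_2+1$ gives $\|A-A'\|_\infty\le1/T$.

**Step 2: Union bound.** Condition on $F^\star$, so that $X^\star$ is fixed. For a fixed matrix $D$, the variable $\langle U,D\rangle$ is distributed as $\operatorname{vec}(Z)^\top\Sigma^{1/2}\operatorname{vec}(D)$. Independence and (6) give

$$\mathrm E\,e^{\langle U,D\rangle}\le e^{\tau\|D\|_F^2},$$

where $\tau>0$ is a constant upper bound on $c\,\sigma_z^4\|\Sigma\|$. Applying Markov's inequality to $\exp(\pm\langle U,D\rangle/(8\tau))$ yields, for $x>0$,

$$\mathrm P\Big(|\langle U,D\rangle|>\tfrac18\|D\|_F^2+8\tau x\Big)\le2e^{-x}. \tag{10}$$

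We apply (10) to two finite families:

- the matrices $D=A'-X^\star$ with $A'\in\mathcal G$, taking $x=\log|\mathcal G|+T$;
- the $2^{NT}$ matrices $D$ with entries $\pm1$, taking $x=2NT$.

The exceptional events have total probability at most $2e^{-T}+2(2e^{-2})^{NT}\le4e^{-T}$. Outside them, the second family gives $\sum_{i,t}|U_{it}|\le CNT$. For every $A\in\mathcal A$, it follows that

$$\begin{aligned}|\langle U,A-X^\star\rangle|&\le|\langle U,A'-X^\star\rangle|+\frac1T\sum_{i,t}|U_{it}|\\&\le\tfrac18\|A'-X^\star\|_F^2+C\big(\log|\mathcal G|+T+N\big).\end{aligned}$$

By Step 1, $\|A'-X^\star\|_F^2\le2\|A-X^\star\|_F^2+2N/T$ and $\log|\mathcal G|+T+N\le CH$. This proves (5) with conditional probability at least $1-4e^{-T}$. Averaging over $F^\star$ completes the proof. ∎
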